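# A Self-Weighted JST Algorithm Within a Constant Factor of the Leave-One-Out Optimum at All Averaging Times for Gaussian Clocks of Unknown Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a real-time extension of the Japan Standard Time algorithm (JST-algo) that learns its weights from clock differences and uses no noise parameter. We consider any number of independent Gaussian clocks of a known order $n$, with constant but unknown noise levels, sampled uniformly under independent white observation noises. We bound the $n$th-order difference variance of the generated time, which is the Allan variance for $n=2$ and the Hadamard variance for $n=3$, up to normalization. At every averaging time, it is at most $C_n$ times the offline optimum for known noise levels, evaluated with the best clock at each frequency left out. The constant $C_n$ depends only on $n$ and is not optimized. The bound holds once the number of samples exceeds a constant multiple of the sum of the averaging time and the logarithm of the spread in clock quality. No real-time algorithm without knowledge of the noise levels has the same guarantee with the best clock included. The main tool is a contraction inequality for the feedback loop in which the clocks are weighted by comparison with their own time scale.

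## I. Introduction

An ensemble time scale combines atomic clocks to obtain a time that is more stable than its members. Only differences between clocks can be measured, so the quality of each clock has to be inferred without access to the ideal time. Quality also depends on the averaging time. For example, hydrogen masers are usually preferred in the short term and cesium clocks in the long term.

One family of algorithms uses the Kalman filter for the stochastic clock model of [2]. The conventional Kalman filtering algorithm (CKF-algo) favors long-term stability, and it can be combined with explicit weights to improve the short term [3], [4]. For second-order and mixed ensembles, [4] and [5] derive the optimal weights in the short-term and long-term limits. These methods take the noise covariances as given, and their identification is a separate problem [6].

The other family, which includes JST-algo, uses weighted averages. Yan et al. [1] extended JST-algo to clocks of order $n$. For a homogeneous ensemble, they showed that it generates the same averaged atomic time as CKF-algo exactly when the weights are equal. They also showed that the observation noise decides which algorithm has the smaller clock residuals. Their weights are fixed in advance. In operational algorithms, the weights are estimated by comparing each clock with the time scale itself. A clock with a large weight then looks better than it is and gains more weight, an effect countered by bias corrections and by limits on the weights [7], [8]. Percival and Senior [9] proposed a separate weight vector for each octave of a wavelet decomposition. We know of no stability guarantee for such adaptive schemes that is uniform in the number of clocks and their noise levels.

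A related static problem is to estimate the common mean of Gaussian vectors with unknown, unequal variances. The known-variance error with the best sample removed is attainable up to a constant in logarithmic dimension [10], and up to logarithmic factors in dimension two [11]. We take the form of our benchmark from these works. They estimate a single vector, and do not involve causality or several averaging times.

In this paper, we ask whether a weighted-average algorithm that is told nothing about the noise levels can compete with every algorithm that is told everything, at all averaging times at once. For independent Gaussian clocks in the model of [1], with uniform sampling and independent white observation noises, it can, up to a constant factor and the loss of one clock. Specifically:

- Theorem 1 shows that comparing each clock with the weighted average of the *other* clocks gives a contracting feedback loop, uniformly in the number and variances of the clocks.
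- Theorem 2, the main result, uses this loop in a causal filter bank. After a learning period, the resulting time scale is within a factor $C_n$ of the offline optimum with the best clock at each frequency left out.
- Theorem 3 justifies this benchmark and shows that the best clock cannot be included in such a guarantee.

**Notation.** We write $D$ for the unit delay, $\nabla_\ell:=1-D^\ell$ and $\nabla:=\nabla_1$. For a polynomial $G(D)$, its frequency response is $G(\omega):=G(e^{-\mathrm i\omega})$. A *weight vector* has positive entries that sum to one. We write $\|X\|:=(\mathbb E X^2)^{1/2}$, and $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $n$. For $v\in\mathbb R_+^m$ and an index set $I$, let $v_I:=(v_i)_{i\in I}$ and

$$
\mathsf{har}(v):=\Big(\sum_i \frac1{v_i}\Big)^{-1},\qquad 
\mathsf{har}_-(v):=\max_l\Big(\sum_{i\ne l}\frac1{v_i}\Big)^{-1}.
$$

Both functions are nondecreasing and homogeneous of degree one. The first is the minimum of $\sum_i\beta_i^2v_i$ over weight vectors $\beta$, and is therefore concave. The second is the first with the smallest $v_i$ removed.

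## II. Preliminaries

### A. Atomic Clock Ensemble

Take the sampling interval as the unit of time. Consider $m\ge2$ clocks of order $n\geq1$. As in [1], [2], the time deviation of clock $i$ is

$$
x_i(t)=\sum_{a=1}^n\left[\frac{\alpha_{ia}t^{a-1}}{(a-1)!}+\sqrt{q_{ia}}\int_0^t\frac{(t-s)^{a-1}}{(a-1)!}\,dW_{ia}(s)\right].\tag{1}
$$

The $W_{ia}$ are independent standard Brownian motions. The constants $\alpha_{ia}\in\mathbb R$ and $q_{ia}\ge0$ are arbitrary, with $\sum_aq_{ia}>0$ for each $i$. Clock $m$ is the reference, and the measurements are

$$
y_i[k]=x_i[k]-x_m[k]+w_i[k],\qquad i<m,\quad k=0,1,\dots\tag{2}
$$

The $w_i[k]\sim\mathcal N(0,r_i)$, with $r_i\ge0$, are independent of each other and of the clocks. Put $r_m=0$, $w_m=y_m=0$ and $\tilde x_i:=x_i+w_i$. Then the $\tilde x_i$ are independent, and the vector of measurements satisfies $y=\tilde x-x_m\mathbf 1_m$.

### B. Task of Time Generation

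An algorithm maps the measurements to estimates $\hat x[k]$ of $x_m[k]$. It is *real-time* if $\hat x[k]$ depends only on $y[0],\dots,y[k]$. The generated time is the reading of clock $m$ minus $\hat x$, so its error is

$$
\mathrm{TA}[k]:=x_m[k]-\hat x[k].
$$

This is the residual of the reference clock in [1], that is, the error of the time physically delivered. Without observation noise, it equals the averaged atomic time of [1] under the JST update $\hat x_i=\hat x+y_i$.

We measure stability at the averaging time $\ell\in\{1,2,\dots\}$ and time $k\ge(n+1)\ell$ by

$$
\mathcal S(\ell,k):=\frac1\ell\sum_{t=k-\ell+1}^{k}\mathbb E\big(\nabla_\ell^n\mathrm{TA}[t]\big)^2 .
$$

The overlapping Allan variance is $\mathcal S/(2\ell^2)$ for $n=2$, and the overlapping Hadamard variance is $\mathcal S/(6\ell^2)$ for $n=3$.

### C. Spectra and Benchmarks

For $0<|\omega|\le\pi$, define

$$
S_i(\omega):=r_i+\sum_{a=1}^nq_{ia}E_a(\omega),\qquad E_a(\omega):=\sum_{\nu\in\mathbb Z}|\omega+2\pi\nu|^{-2a}.
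$$

Since $|\omega+2\pi\nu|\ge(2|\nu|-1)|\omega|$ for $\nu\neq0$, we have

$$
|\omega|^{-2a}\le E_a(\omega)\le4|\omega|^{-2a}.\tag{3}
$$

Let $G=\sum_tg_tD^t$ have degree $d$ and be divisible by $\nabla^n$. Then $G$ annihilates polynomials of degree less than $n$. Hence the kernel $u\mapsto\sum_tg_t(u-t)_+^{a-1}/(a-1)!$ is supported on $[0,d]$, and its Fourier transform is $G(\omega)/(\mathrm i\omega)^a$. It follows that for $k\ge d$, the variable $G\tilde x_i[k]$ is centered Gaussian, depends only on the noises during $[k-d,k]$, and satisfies

$$
\|G\tilde x_i[k]\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|G(\omega)|^2S_i(\omega)\,d\omega.\tag{4}
$$

In particular, the stability of a single clock, as seen through its measurement channel, is $h_i(\ell):=\|\nabla_\ell^n\tilde x_i[k]\|^2$. With $S:=(S_1,\dots,S_m)$, define

$$
\mathcal O(\ell):=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|2\sin\frac{\omega\ell}2\Big|^{2n}\mathsf{har}(S(\omega))\,d\omega ,
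$$

and define $\mathcal O_-(\ell)$ in the same way with $\mathsf{har}_-$ in place of $\mathsf{har}$.

The value $\mathcal O(\ell)$ is attained by noncausal filtering of a two-sided record with the weights $\mathsf{har}(S(\omega))/S_i(\omega)$. Theorem 3 shows that no algorithm improves on it in the long run, so we call it the *offline optimum*. We call $\mathcal O_-(\ell)$ the *leave-one-out optimum*. If no clock has an optimal weight above $1/2$ at any frequency, then $\mathcal O_-(\ell)\le2\mathcal O(\ell)$.

Finally, the spread in clock quality at the sampling interval is

$$
\chi:=\frac{\max_ih_i(1)}{\mathsf{har}_-(h(1))},\qquad 1\le\chi\le(m-1)\frac{\max_ih_i(1)}{\min_ih_i(1)} .
$$

## III. Main Results

### A. Self-Weighting at a Single Averaging Time

Given a weight vector $\beta$ and a block of vectors $\xi[1],\dots,\xi[T]\in\mathbb R^m$, define new weights by

$$
s_i:=\frac1T\sum_{t=1}^T\left(\frac{\xi_i[t]-\beta^{\sf T}\xi[t]}{1-\beta_i}\right)^2,\qquad 
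\beta_i^+:=\frac{1/s_i}{\sum_l1/s_l}.\tag{5}
$$

The expression in parentheses is the residual of clock $i$ against the renormalized average of the other clocks. The usual correction [7], [8] divides the observed variance by $1-\beta_i$, whereas (5) divides it by $(1-\beta_i)^2$. The rule costs $O(mT)$ operations. It is unchanged when a common signal is added to all entries of $\xi[t]$, so it can be evaluated from clock differences.

For given variances $v\in\mathbb R_+^m$, let

$$
V_0(\beta):=\sum_i\beta_i^2v_i,\qquad V_l(\beta):=\frac{\sum_{i\ne l}\beta_i^2v_i}{(1-\beta_l)^2}\quad(1\le l\le m).
$$

Thus $V_l$ is the variance of the weighted average after clock $l$ leaves. For a random weight vector, put $\overline V(\beta):=\max_{0\le l\le m}\mathbb E V_l(\beta)$.

**Theorem 1.** *Let $T\ge9$. Let $\xi_i[t]\sim\mathcal N(0,v_i)$ be independent of each other and of the random weight vector $\beta$. Define*

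$$
\kappa_T:=\left(\frac{T(T+2)(T+4)(T+6)}{(T-2)(T-4)(T-6)(T-8)}\right)^{1/2}.
$$

*Then*

$$
\overline V(\beta^+)^{1/2}\le\kappa_T^{1/2}\Big(\mathsf{har}_-(v)^{1/2}+\tfrac12\overline V(\beta)^{1/2}\Big),\tag{6}
$$

$$
\mathbb EV_0(\beta^+)\le\kappa_T\Big(1+\frac{\overline V(\beta)}{\min_iv_i}\Big)\mathsf{har}(v).\tag{7}
$$

*In particular, if $T=22$ and $\beta'$ results from applying (5) to $R$ such blocks in turn, independent of each other and of $\beta$, then*

$$
\overline V(\beta')^{1/2}\le6\,\mathsf{har}_-(v)^{1/2}+(3/4)^R\,\overline V(\beta)^{1/2}.\tag{8}
$$

*Proof:* Write $V_i=V_i(\beta)$, $\overline V=\overline V(\beta)$ and $B=\mathsf{har}_-(v)$. Conditionally on $\beta$, the residuals of clock $i$ in (5) are independent over $t$ and have variance $v_i+V_i$. Hence $s_i=(v_i+V_i)Z_i/T$, where each $Z_i$ is chi-square with $T$ degrees of freedom. The $Z_i$ depend on each other, but the Cauchy–Schwarz inequality gives

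$$
\mathbb E[Z_u^2/Z_i^2\mid\beta]\le(\mathbb EZ_u^4\;\mathbb EZ_i^{-4})^{1/2}=\kappa_T\quad\text{for all }i,u.
$$

Fix $l\in\{0,\dots,m\}$, and let $I=\{1,\dots,m\}\setminus\{l\}$. All sums below run over $I$. Put

$$
\Pi:=\sum_i\frac1{v_i+V_i},\qquad c_i:=\frac1{\Pi\,(v_i+V_i)},\qquad U:=\sum_ic_i^2v_i .
$$

The new weights, renormalized on $I$, are $c_iZ_i^{-1}/\sum_uc_uZ_u^{-1}$. Since $\sum_uc_u=1$, Jensen's inequality gives $(\sum_uc_uZ_u^{-1})^{-2}\le\sum_uc_uZ_u^2$. Therefore

$$
\mathbb EV_l(\beta^+)\le\kappa_T\,\mathbb EU.\tag{9}
$$

We bound $\mathbb EU$ in two ways. Let $*$ be a fixed index that minimizes $v_i$ over $I$. First, $c_iv_i\le1/\Pi$ gives $U\le1/\Pi$. By the concavity of $\mathsf{har}$,

$$
\mathbb EU\le\Big(\sum_i\frac1{v_i+\overline V}\Big)^{-1}\le\Big(1+\frac{\overline V}{v_*}\Big)\mathsf{har}(v_I).\tag{10}
$$

For $l=0$, this proves (7). Second, using $c_iv_i\le1/\Pi$ only for $i\ne*$, together with $1/\Pi=c_*(v_*+V_*)$, we obtain

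$$
U\le c_*^2v_*+\frac{1-c_*}\Pi=c_*v_*+c_*(1-c_*)V_*\le v_*+\frac{V_*}4.\tag{11}
$$

If $v_*\le(B\overline V)^{1/2}$, then (11) gives $\mathbb EU\le(B\overline V)^{1/2}+\overline V/4$. Otherwise, (10) and $\mathsf{har}(v_I)\le B$ give $\mathbb EU\le B+(B\overline V)^{1/2}$. In both cases $\mathbb EU\le(B^{1/2}+\frac12\overline V^{1/2})^2$, and (6) follows from (9).

Finally, $\kappa_{22}^2=384384/80640<(9/4)^2$. Thus (6) implies $\overline V(\beta^+)^{1/2}\le\frac32B^{1/2}+\frac34\overline V^{1/2}$, and iteration gives (8). ∎

**Remark 1.** No individual variance has to be estimated accurately, so the block length does not grow with $m$. The quantity that contracts is the worst expected variance after one clock leaves. Inequality (11) explains why it contracts: a poor reference passes at most one quarter of its variance to $U$.

### B. Multiscale JST-algo

We now run (5) in every octave. For $j\ge0$ and $L=2^j$, define

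$$
M_j:=\frac{1+D+\dots+D^{L-1}}L,\qquad F_j:=M_j\nabla_L^n .
$$

The filter $F_j$ has degree $(n+1)L-1$. For $n=2$, it is the filter of the modified Allan variance.

To recombine the octaves, let $Q_j(Y)$ be the Taylor polynomial of degree $n$, about $Y=1$, of

$$
\left(\frac{L(1-Y^{1/L})}{1-Y}\right)^{n+1},
$$

and let

$$
P_j(Y):=Q_j(Y)-\Big(\frac{1+Y}2\Big)^{n+1}Q_{j+1}(Y^2).
$$

This is a causal variant of the standard construction of filters with vanishing moments [12]. The next two lemmas are proved in the Appendix.

**Lemma 1.** *The polynomials $P_j$ and $Q_j$ have degree at most $3n+1$, and their coefficients are bounded in terms of $n$ only. For every $J\ge0$,*

$$
\sum_{j<J}2^{-jn}P_j(D^{2^j})F_j+2^{-Jn}Q_J(D^{2^J})F_J=\nabla^n.\tag{12}
$$

*Moreover, $2^{-jn}P_j(D^{2^j})=\nabla^nA_j$ for polynomials $A_j$ of degree at most $(3n+1)2^j$ that satisfy $\sup_\omega\sum_j|A_j(\omega)|^2\lesssim1$.*

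**Lemma 2.** *The variances $v_{ij}:=\|F_j\tilde x_i[k]\|^2$ satisfy*

*(a) $v_{ij}/5\le v_{i,j+1}\le4^nv_{ij}$;*

*(b) $v_{ij}\le\pi^22^{(2n-1)(j-j')}v_{ij'}$ for $j\ge j'$;*

*(c) $v_{ij}\lesssim2^{-j}S_i(\omega)$ for $\omega\in\Omega_j:=(\pi2^{-j-1},\pi2^{-j}]$.*

Set $T:=22$, $R:=3n+5$ and $\Lambda:=(n+1)RT$.

---

**Algorithm 1** (Multiscale JST-algo)

1. **Initialization.** Set $\beta^{0,0}=\mathbf 1_m/m$, and $\hat x[k]=0$ for $k<5\Lambda$.

2. **Learning.** For $j=0$, $p\ge1$, and for $j\ge1$, $p\ge2$, compute $\beta^{j,p}$ at time $2^jp\Lambda$ as follows. Start from $\beta^{0,p-1}$ if $j=0$, and from $\beta^{j-1,2p-2}$ if $j\ge1$. Split the vectors
$$F_jy\big[2^j((p-1)\Lambda+s(n+1))\big],\qquad s=1,\dots,RT,$$
into $R$ consecutive blocks of length $T$. Apply (5) to these blocks in turn.

3. **Weighting.** Define $\eta_j[t]:=(\beta^{j,p})^{\sf T}F_jy[t]$, where $p=\lfloor(2^{-j}t-n-1)/\Lambda\rfloor$.

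4. **Update.** For $k\ge5\Lambda$, let $J=J(k):=\lfloor\log_2(k/5\Lambda)\rfloor$, and determine $\hat x[k]$ from
$$
\nabla^n\hat x[k]=-\sum_{j<J}2^{-jn}P_j(D^{2^j})\eta_j[k]-2^{-Jn}Q_J(D^{2^J})\eta_J[k].\tag{13}
$$

---

The algorithm is real-time and uses only $n$ and the measurements. Step 2 of the proof below checks that all weights needed in (13) are defined. If all weight vectors were equal to one fixed $\beta$, then (12) would reduce (13) to $\nabla^n\hat x=-\beta^{\sf T}\nabla^ny$. This is the recursion obeyed by the generalized JST-algo of [1].

Each $F_jy[t]$ is a combination of $n+2$ values of the running sum of $y$. With these sums stored, the amortized cost of step $k$ is $O(m\log k)$ arithmetic operations for fixed $n$.

### C. Stability at All Averaging Times

**Theorem 2.** *For every $n\ge1$, there is a constant $C_n$ with the following property. For every ensemble (1), (2) with $m\ge2$, every averaging time $\ell\ge1$ and every*

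$$
k\ge11\Lambda\,(\ell+\log_2\chi),\tag{14}
$$

*the time scale generated by Algorithm 1 satisfies*

$$
\mathcal S(\ell,k)\le C_n\,\mathcal O_-(\ell)\le4C_n\,\mathsf{har}_-(h(\ell)).\tag{15}
$$

*Proof:* Let $B_j:=\mathsf{har}_-(v_{1j},\dots,v_{mj})$. Let $\overline V_j$ denote $\overline V$ for the variances $v_{1j},\dots,v_{mj}$, and put $\mu_{j,p}:=(\overline V_j(\beta^{j,p})/B_j)^{1/2}$.

*Step 1: the learned weights.* By induction, $\beta^{j,p}$ depends only on the noises up to time $2^jp\Lambda$. Its starting vector depends only on the noises up to time $2^j(p-1)\Lambda$.

By the invariance of (5), we may replace $F_jy$ by $F_j\tilde x$ in the learning step. The sampling times are $(n+1)2^j$ apart, which exceeds the degree of $F_j$. The samples therefore depend on disjoint time intervals, all later than $2^j(p-1)\Lambda$. Hence (8) applies.

For $j\ge1$, Lemma 2(a) gives $\overline V_j\le4^n\overline V_{j-1}$ and $B_j\ge B_{j-1}/5$. Since $2^n\sqrt5\,(3/4)^{3n+5}\le1/2$, we obtain

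$$
\mu_{j,p}\le6+\tfrac12\mu_{j-1,2p-2}\quad(j\ge1),\qquad\mu_{0,p}\le6+\tfrac12\mu_{0,p-1}.
$$

Starting from $(j,p)$ with $p\geq2$, the first inequality leads to $(0,p')$ with $p'=2^j(p-2)+2$. The second then leads to $(0,0)$ in $p'$ steps. As $v_{i0}=h_i(1)$, we have $\mu_{0,0}\le\sqrt\chi$. Thus

$$
\mu_{j,p}\le12+2^{-2^j(p-2)}\sqrt\chi.\tag{16}
$$

*Step 2: the error in each octave.* Define

$$
\epsilon_j[t]:=(\beta^{j,p})^{\sf T}F_j\tilde x[t]=\eta_j[t]+F_jx_m[t],
$$

with $p$ as in the weighting step. By (12) and (13), for $t\ge5\Lambda$ and $J=J(t)$,

$$
\nabla^n\mathrm{TA}[t]=\sum_{j<J}2^{-jn}P_j(D^{2^j})\epsilon_j[t]+2^{-Jn}Q_J(D^{2^J})\epsilon_J[t].\tag{17}
$$

This formula uses $\epsilon_j[t']$ only for $j\le J(t)$ and $t-(3n+1)2^j\le t'\le t$. For such $j$ and $t'$, we have $5\Lambda2^j\le t$. Since $4n+2\le\Lambda$, the index $p$ belonging to $t'$ satisfies

$$
p\ge\frac t{2^j\Lambda}-2\ge3,\qquad 2^j(p-2)\ge\frac t\Lambda-4\cdot2^j\ge\frac t{5\Lambda}.
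$$

The choice of $p$ also gives $2^jp\Lambda\le t'-(n+1)2^j$, so $F_j\tilde x[t']$ is independent of $\beta^{j,p}$. Hence $\|\epsilon_j[t']\|^2\le\mu_{j,p}^2B_j$. By (16), whenever $t\ge5\Lambda\max(1,\log_2\chi)$,

$$
\|\epsilon_j[t']\|\le13B_j^{1/2}\quad\text{for } j\le J(t),\ \ t-(3n+1)2^j\le t'\le t.\tag{18}
$$

*Step 3: octaves longer than $\ell$.* Choose $j_0$ with $2^{j_0}\le\ell<2^{j_0+1}$, and let $\mathcal W$ be the set of integers in $[k-(4n+2)\ell,k]$. By (14), each $t\in\mathcal W$ satisfies the condition for (18) and has $J(t)>j_0$. By Lemma 1, we can write (17) on $\mathcal W$ as

$$
\nabla^n\mathrm{TA}[t]=\nabla^n\sum_{j\le j_0}A_j\epsilon_j[t]+\rho[t],
$$

where $\rho[t]$ collects the terms with $j>j_0$. Lemma 1, (18) and Lemma 2(b) give

$$
\|\rho[t]\|\lesssim\sum_{j>j_0}2^{-jn}B_j^{1/2}\lesssim2^{-j_0n}B_{j_0}^{1/2}\sum_{j>j_0}2^{-(j-j_0)/2}\lesssim\ell^{-n}B_{j_0}^{1/2}.
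$$

Let $G:=(1+D+\dots+D^{\ell-1})^n$. Then $\nabla_\ell^n=G\nabla^n$, and the coefficients of $G$ are nonnegative and sum to $\ell^n$. Thus, for $k-\ell<t\le k$,

$$
\nabla_\ell^n\mathrm{TA}[t]=\nabla_\ell^n\sum_{j\le j_0}A_j\epsilon_j[t]+G\rho[t],\qquad\|G\rho[t]\|^2\lesssim B_{j_0}.\tag{19}
$$

*Step 4: the remaining octaves.* The first term on the right of (19) uses $\epsilon_j$ only on $\mathcal W$, so we may set $\epsilon_j=0$ outside $\mathcal W$. Apply Parseval's identity, and then the Cauchy–Schwarz inequality in $j$ at each frequency. For every realization, this gives

$$
\sum_{t\in\mathbb Z}\Big(\nabla_\ell^n\sum_{j\le j_0}A_j\epsilon_j[t]\Big)^2\le4^n\Big(\sup_\omega\sum_j|A_j(\omega)|^2\Big)\sum_{j\le j_0}\sum_{t\in\mathcal W}\epsilon_j[t]^2 .
$$

No independence between the octaves is needed here. Take expectations, use (18) with $t'=t$, and note that $|\mathcal W|\lesssim\ell$. Together with (19), we obtain

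$$
\mathcal S(\ell,k)\lesssim\sum_{j\le j_0}B_j.\tag{20}
$$

*Step 5: comparison with the benchmark.* By Lemma 2(c) and the monotonicity and homogeneity of $\mathsf{har}_-$, we have $2^jB_j\lesssim\mathsf{har}_-(S(\omega))$ on $\Omega_j$. For $j\le j_0$, the variable $\omega\ell$ covers an interval of length at least $\pi/2$ as $\omega$ runs over $\Omega_j$. The mean of $|2\sin(\omega\ell/2)|^{2n}$ over $\Omega_j$ is therefore bounded below in terms of $n$. Since $\Omega_j$ has length $\pi2^{-j-1}$,

$$
B_j\lesssim\int_{\Omega_j}\Big|2\sin\frac{\omega\ell}2\Big|^{2n}\mathsf{har}_-(S(\omega))\,d\omega .
$$

The $\Omega_j$ are disjoint, so (20) gives the first inequality in (15).

For the second, rank the clocks by increasing $h_i=h_i(\ell)$. Let $I$ and $I'$ be the sets of odd and even rank. Then $\mathsf{har}(h_I)\le\mathsf{har}(h_{I'})\le2\,\mathsf{har}_-(h)$. At each frequency, the best clock is missing from one of the two sets, so

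$$
\mathsf{har}_-(S)\le\mathsf{har}(S_I)+\mathsf{har}(S_{I'}).
$$

Now bound $\mathsf{har}(S_I)$ by $\sum_{i\in I}c_i^2S_i$, with the fixed weights $c_i=\mathsf{har}(h_I)/h_i$, and do the same for $I'$. Integration and (4) give $\mathcal O_-(\ell)\le\mathsf{har}(h_I)+\mathsf{har}(h_{I'})\le4\,\mathsf{har}_-(h)$. ∎

**Remark 2.** The last quantity in (15) is the stability of the best fixed-weight average tuned to $\ell$, after the best clock at $\ell$ is removed. It is at most the second smallest $h_i(\ell)$. One run of Algorithm 1 competes with all these differently tuned averages. The term $\log_2\chi$ in (14) is added to $\ell$, and does not multiply it, because each octave starts from weights already learned in the next shorter one.

**Remark 3.** Steps 3–5 use the weights only through (18), and $\overline V$ also controls the averages with one clock removed. Suppose that, from a prescribed time on, a prescribed clock is dropped in the weighting step and the other weights are renormalized, with the learning step unchanged. Then Theorem 2 still holds with the same constant, including across the change.

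### D. Limits of All Algorithms

**Theorem 3.** *Consider the model (1), (2), and fix $m\ge2$ and $\ell\ge1$.*

*(i) Every algorithm satisfies $\liminf_{k\to\infty}\mathcal S(\ell,k)\ge\mathcal O(\ell)$, even if it is nonlinear, uses future measurements and knows all parameters.*

*(ii) For every real-time algorithm that does not depend on the noise levels, and every $k\ge(n+1)\ell$, the ratio $\mathcal S(\ell,k)/\mathcal O(\ell)$ is unbounded over the ensembles with $\chi=m-1$.*

*Proof:* (i) Extend the noises to negative times. Then $d_i:=\nabla^n\tilde x_i$ extends to a stationary Gaussian sequence with spectral density $|2\sin(\omega/2)|^{2n}S_i(\omega)$. Filter each $d_i$ with the response $\mathsf{har}(S)/S_i$, and let $d_\star$ be the sum of the outputs.

Let $\mathcal Y$ be the closed linear span of all $d_i[t]-d_m[t]$. The responses sum to one, so $d_m[t]-d_\star[t]\in\mathcal Y$. The cross-spectrum of $d_\star$ and $d_i$ does not depend on $i$, so $d_\star$ is independent of $\mathcal Y$.

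The whole record is determined by $\mathcal Y$ and the finite Gaussian vector $y^0:=(y[0],\dots,y[n-1])$. With $G$ as in (19), put $X_t:=Gd_\star[t]$, which has variance $\mathcal O(\ell)$. Then $\nabla_\ell^n\mathrm{TA}[t]-X_t$ is a function of $\mathcal Y$ and $y^0$. Therefore

$$
\|\nabla_\ell^n\mathrm{TA}[t]\|^2\ge\operatorname{Var}(X_t\mid\mathcal Y,y^0)=\mathcal O(\ell)-\|\Gamma X_t\|^2,
$$

where $\Gamma$ projects onto the finite-dimensional span of the entries of $y^0-\mathbb E[y^0\mid\mathcal Y]$. The stationary sequence $X_t$ has a spectral density, so it tends weakly to zero in $L^2$ by the Riemann–Lebesgue lemma. Hence $\|\Gamma X_t\|\to0$.

(ii) Take $\alpha_{ia}=0$, $r_i=0$, and $q_{ia}=0$ for $a\ge2$. For $l=1,2$, let ensemble $l$ have $q_{l1}=\varepsilon\le1$ and $q_{i1}=1$ for $i\ne l$. Both ensembles have $\chi=m-1$ and $\mathcal O(\ell)\le h_l(\ell)=O(\varepsilon)$.

In ensemble $l$, the record $(y_i[t])_{i<m,\,1\le t\le k}$ has a Gaussian density $f_{l,\varepsilon}$. As $\varepsilon\to0$, it converges pointwise to a positive density, because only one clock becomes noiseless. Write

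$$
\nabla_\ell^n\mathrm{TA}[k]=\nabla_\ell^nx_l[k]-g_l,\qquad g_l:=\nabla_\ell^n(y_l+\hat x)[k].
$$

If the ratio were bounded, we would have $\int g_l^2f_{l,\varepsilon}=O(\varepsilon)$ for both $l$. Consequently,

$$
\int(g_1-g_2)^2\min(f_{1,\varepsilon},f_{2,\varepsilon})=O(\varepsilon).
$$

But $g_1-g_2=\nabla_\ell^n(y_1-y_2)[k]$ is a fixed nonzero linear function of the record. This contradicts Fatou's lemma. ∎

**Remark 4.** Part (ii) shows that $\mathcal O_-$ cannot be replaced by $\mathcal O$ in Theorem 2, for any algorithm and any learning period depending only on $n,m,\ell$ and $\chi$. If no clock has an optimal weight above $1/2$ at any frequency, part (i) shows that Algorithm 1 is within the factor $2C_n$ of the long-run stability of every algorithm. This includes CKF-algo and the Kalman smoother with the true covariances.

## IV. Examples

The examples are analytical, and both assume no observation noise.

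### A. Example 1: Mixed Second-Order Clocks

Let $n=2$, and let $\theta\geq1$ be an integer. Take two clocks with $(q_{i1},q_{i2})=(1,0)$ and two with $(q_{i1},q_{i2})=(0,\theta^{-2})$. Their stabilities $h_i(\ell)$ are $2\ell$ and $2\ell^3/(3\theta^2)$, respectively. Thus $\mathcal O(\ell)\le\min\{\ell,\ell^3/(3\theta^2)\}$.

Consider the generalized JST-algo with fixed weights, and let $b$ be the total weight of the first two clocks. Then

$$
\mathcal S(\ell,k)\ge b^2\ell+(1-b)^2\frac{\ell^3}{3\theta^2}.
$$

If $b\ge1/2$, the ratio $\mathcal S/\mathcal O$ is at least $3\theta^2/4$ at $\ell=1$. If $b\le1/2$, it is at least $\theta^2/12$ at $\ell=\theta^2$. Fixed weights therefore lose an unbounded factor as $\theta$ grows, even when the noise levels are known.

Each type of clock occurs twice, so $\mathcal O_-\le2\mathcal O$. Also $\chi=2+3\theta^2$ and $\Lambda=726$. Without knowing $\theta$ or the types, Algorithm 1 achieves $\mathcal S(\ell,k)\le2C_2\mathcal O(\ell)$ for all $\ell$ and $k$ satisfying (14).

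### B. Example 2: A Large Ensemble With White Frequency Noise

For $n=1$, a single octave suffices. Use $\nabla\hat x[k]=-\beta^{\sf T}\nabla y[k]$, and update $\beta$ by (5) after every $T=100$ samples of $\nabla y$. Then $\kappa_{100}<1.176$, and (6) gives $\limsup\overline V\le5.7\,\mathsf{har}_-(v)$, where $v_i=q_{i1}$.

Suppose that no optimal weight exceeds one percent, so that $\mathsf{har}_-(v)\le\min_iv_i/99$. By (7), $\limsup\mathbb EV_0\le1.25\,\mathsf{har}(v)$. The increments of $\mathrm{TA}$ are martingale differences. Hence, at every averaging time, the long-run Allan variance is within 25 percent of its optimum for known variances. No limit on the weights is imposed.

## V. Conclusion

We studied time scale generation from independent Gaussian clocks of order $n$ with unknown constant noise levels. Weighting each clock against the others gives a contracting feedback loop. Used in every octave, this loop yields a real-time JST-type algorithm whose stability, after the learning period (14), is within a constant factor of the leave-one-out optimum at all averaging times. The factor does not depend on the number of clocks, their noise levels or the levels of the white observation noises.

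The constants $C_n$ and $\Lambda$ are not optimized, and the result is not a claim about their practical size. The proof uses the finite range of dependence of the differenced model (1), so flicker noise is not covered. Correlated clocks and changing noise levels are also outside its scope.

## Appendix

### Proof of Lemma 1

Let $L=2^j$ and $u=1-Y$. The binomial series gives

$$
\frac{L(1-Y^{1/L})}{1-Y}=\sum_{s\ge0}\frac{\prod_{t=1}^s(t-1/L)}{(s+1)!}\,u^s .
$$

All coefficients lie in $[0,1]$. Hence $Q_j$ and $P_j$ have uniformly bounded coefficients, and their degrees are at most $n$ and $3n+1$. Also $Q_0=1$.

Now put $Y=D^L$ and $\phi_j:=M_j^{n+1}Q_j(Y)$. We have

$$
M_{j+1}=M_j\frac{1+Y}2,\qquad \nabla M_j=\frac{1-Y}L .
$$

These identities give $\phi_j-\phi_{j+1}=M_j^{n+1}P_j(Y)$ and $2^{-jn}F_j=\nabla^nM_j^{n+1}$. The left side of (12) therefore equals

$$
\nabla^n\Big(\sum_{j<J}(\phi_j-\phi_{j+1})+\phi_J\Big)=\nabla^n\phi_0=\nabla^n .
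$$

For $D$ near $1$, the series above equals $1/M_j$. Thus $\phi_j=1+O((1-D)^{n+1})$ for every $j$. Since $M_j=1$ at $D=1$, the polynomial $P_j$ vanishes to order at least $n+1$ at $Y=1$. Write $P_j(Y)=(1-Y)^{n+1}N_j(Y)$. Then $N_j$ has degree at most $2n$ and uniformly bounded coefficients. Define

$$
A_j:=M_j^n(1-Y)N_j(Y).
$$

This polynomial has degree at most $(3n+1)L$ and satisfies $\nabla^nA_j=L^{-n}P_j(Y)$. For $|\omega|\le\pi$, we have $|M_j(\omega)|\le\min\{1,\pi/(L|\omega|)\}$ and $|1-e^{-\mathrm i\omega L}|\le\min\{2,L|\omega|\}$. Hence

$$
|A_j(\omega)|\lesssim\min\{2^j|\omega|,(2^j|\omega|)^{-1}\},
$$

and the squares have a bounded sum over $j$. ∎

### Proof of Lemma 2

Let $L=2^j$. The squared coefficients of $F_j$ sum to $\binom{2n}n/L$. Use (4), unfold the sum defining $E_a$, and substitute $\vartheta=L\omega$. This gives

$$
v_{ij}=\binom{2n}n\frac{r_i}L+\sum_{a=1}^nq_{ia}\gamma_{aj}L^{2a-1},\tag{21}
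$$

where

$$
\gamma_{aj}:=\frac1{2\pi}\int_{\mathbb R}|M_j(\vartheta/L)|^2\Big|2\sin\frac\vartheta2\Big|^{2n}\vartheta^{-2a}\,d\vartheta .
$$

Let $\gamma_a$ be the same expression without the factor $|M_j|^2$. It is finite because $1\le a\le n$. By (3), the interval $|\vartheta|\le\pi$ contributes at least $\gamma_a/4$ to it. On this interval $|M_j(\vartheta/L)|\ge2/\pi$, while $|M_j|\le1$ everywhere. Hence

$$
\gamma_a/\pi^2\le\gamma_{aj}\le\gamma_a .
$$

With (21), this proves (b). It also proves the lower bound in (a), since $2/\pi^2>1/5$. The upper bound in (a) follows from (4) and $F_{j+1}=F_j(1+D^L)^{n+1}/2$. Finally, for $\omega\in\Omega_j$, (3) gives $S_i(\omega)\ge r_i+\sum_aq_{ia}(L/\pi)^{2a}$. Comparison with (21) proves (c). ∎
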